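\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\as}{\xrightarrow[n\to\infty]{a.s.}}

\begin{document}

\title[A short proof of the strong laws for the MLE]{A short proof of the strong laws for the MLE in an autoregression with stationary Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Autoregressive process, Gaussian noise, LAN property, Maximum likelihood estimator, Quadratic strong law, Szeg\H{o} condition.}

\begin{abstract}
We give a short proof of Soltane's almost sure results for the maximum likelihood estimator in a stable autoregression with stationary Gaussian noise: strong consistency, the quadratic strong law and the law of the iterated logarithm. The same argument gives local asymptotic normality. It rests on one estimate: the whitened regressor differs from an ordinary stationary autoregression by a square-summable sequence. The noise only has to be nondeterministic, so no decay rate is imposed on its correlations or partial correlations.
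\end{abstract}

\maketitle

\section{Introduction.}

When the noise of an autoregression is correlated, least squares in general converges to the wrong value \cite{BP,Pr}. If the noise is Gaussian with known covariance, one can use the maximum likelihood estimator (MLE) instead. Brouste, Cai and Kleptsyna \cite{BCK} proved by Laplace transforms that it is consistent and asymptotically normal, and strongly consistent in order one. Soltane \cite{So} obtained, in every order, strong consistency, a quadratic strong law and a law of the iterated logarithm, assuming a polynomial decay of the partial autocorrelation function (PACF). He also derived local asymptotic normality (LAN), and asked whether the decay assumption could be removed. A related change-point problem is studied in \cite{BCSW}.

The model is
\begin{equation}\label{model}
X_n=\sum_{i=1}^p\theta_iX_{n-i}+\xi_n\quad(n\geqslant1),\qquad X_0=\dots=X_{1-p}=0,
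\end{equation}
where $(\xi_n)_{n\in\mathbb Z}$ is a centered stationary Gaussian sequence of known law.

From \cite[Proposition 5.1]{So} we borrow the idea of comparing the whitened data with an ergodic autoregression driven by the same innovations. There the comparison goes through an inhomogeneous Markov chain of dimension $2p$, eigenvalue estimates for products of its transition matrices, and Gaussian tail bounds. Here we write the difference explicitly as the sum of two terms, see \eqref{identity}. One is bounded by a telescoping sum and the other by Bessel's inequality. The difference turns out to be square-summable, which also shortens the rest of the proof: up to a convergent term, the score is a martingale with stationary ergodic increments. No result of \cite{BCK} or \cite{So} is used in our proofs.

Section \ref{prelim} describes the estimator and lists the classical facts we need. The results are stated in Section \ref{results} and discussed in Section \ref{concl}. The comparison is proved in Section \ref{aux}, and the results are deduced from it in Section \ref{proofs}.

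\section{Preliminaries.}\label{prelim}

\subsection{Model and assumptions.}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $^*$ for transposition. Let $A$ be the companion matrix with first row $(\theta_1,\dots,\theta_p)$, ones on the subdiagonal and zeros elsewhere. With $b=(1,0,\dots,0)^*$ and $Y_n=(X_n,\dots,X_{n-p+1})^*$, equation \eqref{model} becomes
\[
Y_n=AY_{n-1}+b\xi_n,\qquad Y_0=0.
\]
Let $\sigma_n^2$ be the variance of $\xi_n-\E(\xi_n\mid\xi_1,\dots,\xi_{n-1})$. By stationarity, $\sigma_n$ decreases to a limit $\sigma_\infty$. Our standing assumptions are the following.
\begin{itemize}
\item[$(H_1)$] The spectral radius satisfies $\rho(A)<1$.
\item[$(S)$] The noise is nondeterministic: $\sigma_\infty>0$.
\end{itemize}
Condition $(H_1)$ defines an open set of parameters, and it makes $\|A^j\|$ decay geometrically.

\begin{rem}
The hypotheses of \cite{So} are $(H_1)$, a polynomial decay of the covariance $r(n)$ of the noise, and $\beta_n^2=O(n^{-\alpha})$ for some $\alpha>1$, where $(\beta_n)$ is the PACF. They imply $(S)$. Indeed, $r(0)>0$ and $r(n)\to0$ give $\sigma_n>0$ for all $n$ \cite[Proposition 5.1.1]{BD}, and then $\sigma_n^2=\sigma_1^2\prod_{i<n}(1-\beta_i^2)$ has a positive limit as soon as $\sum\beta_i^2<\infty$.
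\end{rem}

\subsection{Model transformation.}
The normalized innovations
\[
\eps_n=\frac{\xi_n-\E(\xi_n\mid\xi_1,\dots,\xi_{n-1})}{\sigma_n}=\sum_{i=1}^nc_{n,i}\,\xi_i\qquad(n\geqslant1)
\]
are independent $\mathcal N(0,1)$ variables. The coefficients $c_{n,i}$ are deterministic, and $c_{n,n}=1/\sigma_n$. Forming the same linear combinations in \eqref{model} gives
\begin{equation}\label{regression}
Z_n=\theta^*W_n+\eps_n,\qquad\text{where}\quad Z_n=\sum_{i=1}^nc_{n,i}X_i,\quad W_n=\sum_{i=1}^nc_{n,i}Y_{i-1}.
\end{equation}
We enlarge the probability space with i.i.d.\ $\mathcal N(0,1)$ variables $(\eps_n)_{n\leqslant0}$, independent of $\xi$, and put $\mathcal F_n=\sigma(\eps_k,\ k\leqslant n)$. The vector $W_n$ is a linear function of $\xi_1,\dots,\xi_{n-1}$, so it is $\mathcal F_{n-1}$-measurable.

\subsection{The MLE and some classical facts.}
For $t\in\R^p$, the map $(X_k)_{k\leqslant n}\mapsto(Z_k-t^*W_k)_{k\leqslant n}$ is linear and triangular with diagonal $(1/\sigma_k)$. Hence the log-likelihood $\log\mathcal L_n(t)$ equals $-\frac12\sum_{k\leqslant n}(Z_k-t^*W_k)^2$ plus a constant. Set
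\[
M_n=\sum_{k=1}^nW_k\eps_k,\qquad\langle M\rangle_n=\sum_{k=1}^nW_kW_k^*.
\]
By \eqref{regression},
\begin{equation}\label{quadratic}
\log\frac{\mathcal L_n(\theta+t)}{\mathcal L_n(\theta)}=t^*M_n-\frac12\,t^*\langle M\rangle_n\,t,
\end{equation}
so the maximizer $\est_n$ of the likelihood over $\R^p$ satisfies
\begin{equation}\label{mle}
\est_n-\theta=\langle M\rangle_n^{-1}M_n.
\end{equation}
When $\langle M\rangle_n$ is singular we let $\est_n=0$. We shall see that, almost surely, this happens only finitely often. The information matrix is
\[
I=I(\theta)=\sum_{j\geqslant0}A^jbb^*(A^*)^j,\qquad\text{the solution of}\quad I=AIA^*+bb^*.
\]
It is positive definite, because the matrix with columns $b,Ab,\dots,A^{p-1}b$ is triangular with unit diagonal. (This is the Lyapunov equation of \cite{BCK}. In \cite[(2.14)]{So} the transposes are interchanged, a misprint which would make $I$ singular for $p=2$, $\theta=0$.)

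Besides the ergodic theorem and martingale convergence, the two theorems below use the following facts.

\smallskip\noindent
\textbf{(F1) Szeg\H{o}'s theorem} (\cite[Chapter 2]{Si}, \cite[Section 3]{Bin}). Let $d\mu=f\,d\lambda/2\pi+d\mu_s$ be the spectral measure of $\xi$, with $\mu_s$ singular. Then $(S)$ holds if and only if $\log f$ is integrable. In that case $f(\lambda)=|h(e^{i\lambda})|^2$ a.e., for a function $h$ of the Hardy space $H^2$ with no zero in the open unit disc.

\smallskip\noindent
\textbf{(F2) Stationary martingales} (\cite{Bil}, \cite{St}). Let $m_n=d_1+\dots+d_n$, where $(d_k)$ is a stationary ergodic martingale difference sequence with $\E d_1^2=s^2<\infty$. Then $m_n/\sqrt n$ converges in law to $\mathcal N(0,s^2)$, and $\limsup m_n/\sqrt{2n\log\log n}=s$ a.s.

\section{Main results.}\label{results}

\subsection{Almost sure properties of the MLE}
The following statement contains Theorem 3.1, Theorem 3.2 and Proposition 3.1 of \cite{So}.

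\begin{theo}\label{main}
Assume $(H_1)$ and $(S)$.
\begin{enumerate}
\item[(i)] Strong consistency: $\est_n\to\theta$ a.s.
\item[(ii)] Law of the iterated logarithm: for every $v\in\R^p$ and for either sign,
\[
\limsup_{n\to\infty}\ \pm\Big(\frac n{2\log\log n}\Big)^{1/2}v^*(\est_n-\theta)=(v^*I^{-1}v)^{1/2}\quad a.s.
\]
In particular, $\|\est_n-\theta\|^2=O(n^{-1}\log\log n)$ a.s.
\item[(iii)] Quadratic strong law:
\[
\frac1{\log n}\sum_{k=1}^n(\est_k-\theta)(\est_k-\theta)^*\as I^{-1}.
\]
\end{enumerate}
\end{theo}
\begin{proof}
See Section \ref{proofmain}.
\end{proof}

\subsection{Local asymptotic normality and its consequences.}
The next statement contains Theorem 3.4 of \cite{So}. Put $\Delta_n=M_n/\sqrt n$.

\begin{theo}\label{lan}
Assume $(H_1)$ and $(S)$. Under $\mathbb P_\theta$, the vector $\Delta_n$ converges in law to $\mathcal N(0,I)$, and
\[
\log\frac{\mathcal L_n(\theta+u/\sqrt n)}{\mathcal L_n(\theta)}=u^*\Delta_n-\frac12\,u^*Iu+R_n(u),
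\]
where, almost surely, $R_n\to0$ uniformly on bounded sets.
\end{theo}
\begin{proof}
See Section \ref{prooflan}.
\end{proof}

\begin{cor}\label{coro}
Let $C_\alpha$ be the upper $\alpha$-quantile of $\chi^2_p$. Under $\mathbb P_\theta$,
\begin{enumerate}
\item[(a)] $\sqrt n(\est_n-\theta)-I^{-1}\Delta_n\to0$ in probability;
\item[(b)] the tests with rejection regions $\{2\log(\mathcal L_n(\est_n)/\mathcal L_n(\theta))\geqslant C_\alpha\}$ and $\{\Delta_n^*I^{-1}\Delta_n\geqslant C_\alpha\}$ agree with probability tending to one.
\end{enumerate}
\end{cor}
\begin{proof}
See Section \ref{proofcoro}.
\end{proof}

Property (a) is the criterion of asymptotic efficiency verified in the proof of \cite[Proposition 3.2]{So}, and we mean efficiency in this sense. As for (b), by \cite[Theorem 3]{CHS} the second test is asymptotically uniformly most powerful invariant of level $\alpha$ in any LAN family, and so is every test whose difference from it tends to zero in probability under the null hypothesis. This recovers \cite[Theorem 3.5]{So}.

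\section{Conclusion.}\label{concl}

The dependence of the noise enters the proof only through Lemmas \ref{shift} and \ref{transient} below. They replace the Markov representation, Lemmas 5.1--5.3 of \cite{So}, and the Laplace transform analysis of \cite{BCK} on which \cite{So} relies. The general quadratic strong law of \cite{CM} and the verification of its Lindeberg condition are replaced by a summation by parts.

The argument also answers the question in \cite[Section 4]{So} about the rate of the PACF: square-summability is enough. This is a strictly weaker requirement, since every sequence in $(-1,1)$ is a PACF by Verblunsky's theorem \cite[Section 2]{Bin}.

\section{Auxiliary results.}\label{aux}

We compare $W_n$ with
\[
G_n=\sum_{j\geqslant1}A^{j-1}b\,\eps_{n-j}.
\]
This vector is $\mathcal F_{n-1}$-measurable and has covariance $I$. The sequence $(G_n,\eps_n)$ is stationary and ergodic, being a fixed function of the shifts of an i.i.d.\ sequence.

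\begin{prop}\label{key}
We have $\sum_{n\geqslant1}\E\|W_n-G_n\|^2<\infty$.
\end{prop}
\begin{proof}
See Section \ref{proofkey}.
\end{proof}

For $n,j\geqslant1$, define
\[
\eps_{n,j}=\sum_{i=1}^nc_{n,i}\,\xi_{i-j},\qquad\varphi_n(z)=\sum_{i=1}^nc_{n,i}\,z^{i-1}.
\]
The first lemma says that whitening almost commutes with a delay of $j$ steps. The second controls the effect of the initial condition. Both are versions of familiar facts on orthogonal polynomials under Szeg\H{o}'s condition: multiplication by $z$ is close to the shift in the basis $(\varphi_n)$, and $\sum|\varphi_n(z)|^2$ converges for $|z|<1$ (see \cite[Chapters 2 and 4]{Si}).

\begin{lem}\label{shift}
For every $j\geqslant1$, we have $\sum_{n\geqslant1}\E(\eps_{n,j}-\eps_{n-j})^2\leqslant2j\,\sigma_1/\sigma_\infty$.
\end{lem}

\begin{proof}
Both variables have variance one. For $n\leqslant j$ they are independent, so these terms contribute $2j$. Let $n>j$. By stationarity, $\eps_{n,j}$ is orthogonal to $\xi_{1-j},\dots,\xi_{n-j-1}$ and has covariance $\sigma_n$ with $\xi_{n-j}$. Since $\eps_{n-j}$ is $\xi_{n-j}/\sigma_{n-j}$ plus a combination of $\xi_1,\dots,\xi_{n-j-1}$,
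\[
\E(\eps_{n,j}-\eps_{n-j})^2=2-\frac{2\sigma_n}{\sigma_{n-j}}\leqslant\frac2{\sigma_\infty}(\sigma_{n-j}-\sigma_n).
\]
The sum of the right side over $n>j$ telescopes, and is at most $2j(\sigma_1-\sigma_\infty)/\sigma_\infty$.
\end{proof}

\begin{lem}\label{transient}
We have $\sum_{n\geqslant1}\|\varphi_n(A)\|^2<\infty$.
\end{lem}

\begin{proof}
Give the real polynomials the Hilbertian norm $\|Q\|_\mu^2=\int|Q(e^{i\lambda})|^2\,d\mu(\lambda)$. The inner product of $\varphi_n$ and $\varphi_m$ is $\E\eps_n\eps_m$, so the $\varphi_n$ are orthonormal. Take $h$ from (F1) and expand $hQ=\sum_{j\geqslant0}q_jz^j$. By Parseval's identity,
\[
\sum_j|q_j|^2=\int|Q(e^{i\lambda})|^2f(\lambda)\,\frac{d\lambda}{2\pi}\leqslant\|Q\|_\mu^2.
\]
Since $\rho(A)<1$, any power series converging in the unit disc can be evaluated at $A$, and evaluation respects products. This applies to $1/h$, so $Q(A)=(1/h)(A)\sum_jq_jA^j$. By the Cauchy--Schwarz inequality,
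\[
\|Q(A)\|\leqslant C\|Q\|_\mu,\qquad C=\|(1/h)(A)\|\Big(\sum_{j\geqslant0}\|A^j\|^2\Big)^{1/2}.
\]
Thus each entry of $Q(A)$ is a linear functional $\Lambda(Q)$ of norm at most $C$, and Bessel's inequality gives $\sum_n\Lambda(\varphi_n)^2\leqslant C^2$. Sum over the $p^2$ entries.
\end{proof}

\subsection{Proof of Proposition \ref{key}}\label{proofkey}
\begin{proof}
The stationary sequence $\overline Y_n=\sum_{j\geqslant0}A^jb\,\xi_{n-j}$ satisfies the same recursion as $Y_n$. Hence $Y_{i-1}=\overline Y_{i-1}-A^{i-1}\overline Y_0$ for $i\geqslant1$. Multiply by $c_{n,i}$, sum over $i\leqslant n$ and subtract $G_n$ to get
\begin{equation}\label{identity}
W_n-G_n=\sum_{j\geqslant1}A^{j-1}b\,(\eps_{n,j}-\eps_{n-j})-\varphi_n(A)\overline Y_0.
\end{equation}
By Minkowski's inequality and the two lemmas,
\[
\Big(\sum_n\E\|W_n-G_n\|^2\Big)^{1/2}\leqslant\sum_{j\geqslant1}\|A^{j-1}\|\sqrt{\frac{2j\sigma_1}{\sigma_\infty}}+\Big(\E\|\overline Y_0\|^2\sum_n\|\varphi_n(A)\|^2\Big)^{1/2}<\infty.\qedhere
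\]
\end{proof}

\section{Proofs of the main results.}\label{proofs}

\subsection{Proof of Theorem \ref{main}}\label{proofmain}
\begin{proof}
All limits and estimates in this proof hold almost surely. The ergodic theorem gives $n^{-1}\sum_{k\leqslant n}G_kG_k^*\to I$, and Proposition \ref{key} gives $\sum_k\|W_k-G_k\|^2<\infty$. By the Cauchy--Schwarz inequality, $\langle M\rangle_n-\sum_{k\leqslant n}G_kG_k^*=O(\sqrt n)$, so
\begin{equation}\label{bracket}
\langle M\rangle_n/n\longrightarrow I.
\end{equation}
In particular $\langle M\rangle_n$ is eventually invertible. Put $S_n=I^{-1}\sum_{k=1}^nG_k\eps_k$. The martingale $\sum_{k\leqslant n}(W_k-G_k)\eps_k$ is bounded in $L^2$ by Proposition \ref{key}. It therefore converges, and
\begin{equation}\label{score}
M_n=IS_n+O(1).
\end{equation}
Inserting \eqref{bracket} and \eqref{score} in \eqref{mle}, we obtain
\begin{equation}\label{expansion}
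n(\est_n-\theta)=S_n+e_n,\qquad\|e_n\|\leqslant o(1)\,\|S_n\|+O(1).
\end{equation}

\smallskip\noindent\emph{Proof of (i).} By the ergodic theorem $S_n/n\to0$, and \eqref{expansion} gives $\est_n\to\theta$.

\smallskip\noindent\emph{Proof of (ii).} Fix $v\in\R^p$ and write $g_k=v^*I^{-1}G_k$, $d_k=g_k\eps_k$ and $m_n=v^*S_n=d_1+\dots+d_n$. Fact (F2) applies to $\pm m_n$, with $s^2=v^*I^{-1}v$. Taking coordinate vectors for $v$ shows that $\|S_n\|=O(\sqrt{n\log\log n})$, whence $\|e_n\|=o(\sqrt{n\log\log n})$. Now (ii) follows from \eqref{expansion} and (F2).

\smallskip\noindent\emph{Proof of (iii).} We use a summation by parts that is standard in least squares theory (see \cite{LW,Du}). Dividing $m_k^2-m_{k-1}^2=d_k^2+2m_{k-1}d_k$ by $k$ and summing, with $m_0=0$, gives
\begin{equation}\label{abel}
\sum_{k=1}^n\frac{m_k^2}{k(k+1)}=\sum_{k=1}^n\frac{d_k^2}k+2\sum_{k=1}^n\frac{m_{k-1}d_k}k-\frac{m_n^2}{n+1}.
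\end{equation}
The Ces\`aro means of $d_k^2$ tend to $s^2$ by the ergodic theorem, hence so do its logarithmic means. The first sum on the right is thus $(s^2+o(1))\log n$. The last term is $O(\log\log n)$ by (F2). For the middle sum, consider the square-integrable martingale $\sum_{k=3}^nm_{k-1}d_k/(k\log k)$. By (F2), its bracket is at most
\[
\sum_{k\geqslant3}\frac{m_{k-1}^2\,g_k^2}{k^2(\log k)^2}\leqslant K\sum_{k\geqslant3}\frac{\log\log k}{k(\log k)^2}\,g_k^2
\]
for a finite random $K$. The last series has finite expectation, so the bracket is finite and the martingale converges. By Kronecker's lemma, the middle sum in \eqref{abel} is $o(\log n)$.

Since $k(k+1)\sim k^2$, we have shown that $(\log n)^{-1}\sum_{k\leqslant n}(v^*S_k)^2/k^2\to v^*I^{-1}v$. By polarization,
\begin{equation}\label{qsl}
\frac1{\log n}\sum_{k=1}^n\frac{S_kS_k^*}{k^2}\longrightarrow I^{-1}.
\end{equation}
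Taking traces gives $\sum_{k\leqslant n}\|S_k\|^2/k^2=O(\log n)$, and then $\sum_{k\leqslant n}\|e_k\|^2/k^2=o(\log n)$ by \eqref{expansion}. By the Cauchy--Schwarz inequality, the limit \eqref{qsl} is unchanged when $S_k$ is replaced by $S_k+e_k=k(\est_k-\theta)$. This is (iii).
\end{proof}

\subsection{Proof of Theorem \ref{lan}}\label{prooflan}
\begin{proof}
By \eqref{quadratic}, $R_n(u)=\frac12u^*(I-\langle M\rangle_n/n)u$, which tends to zero uniformly on bounded sets by \eqref{bracket}. Fact (F2), applied to $v^*S_n$ for every $v$, shows that $S_n/\sqrt n$ converges in law to $\mathcal N(0,I^{-1})$. By \eqref{score}, $\Delta_n$ converges in law to $\mathcal N(0,I)$.
\end{proof}

\subsection{Proof of Corollary \ref{coro}}\label{proofcoro}
\begin{proof}
Let $J_n=\langle M\rangle_n/n$. When $J_n$ is invertible, \eqref{quadratic} and \eqref{mle} give
\[
\sqrt n(\est_n-\theta)=J_n^{-1}\Delta_n,\qquad2\log\frac{\mathcal L_n(\est_n)}{\mathcal L_n(\theta)}=\Delta_n^*J_n^{-1}\Delta_n.
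\]
As $J_n\to I$ and $(\Delta_n)$ is tight, (a) holds, and the difference of the two test statistics tends to zero in probability. Their common limit law $\chi_p^2$ has no atom at $C_\alpha$, which gives (b).
\end{proof}

\end{document}
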